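# Minimal-Norm Univariate ReLU Classification: A Short Proof by Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabik et al. (2026) determined the minimal-norm two-layer ReLU classifiers of a univariate dataset, with and without penalized biases. They also showed that, with a free skip connection, all KKT points are globally optimal. We give a short, self-contained proof of their theorem that treats both norms at once. One explicit dual certificate, assembled from tangent lines, identifies all the minimizers. A convexity argument then shows that the multipliers of any KKT point also form a certificate. The proof needs no descent directions, compactness, constraint qualification, or quoted formulas for representation costs. It also shows that the global optimality of KKT points requires no assumption on the dataset.

## 1 Introduction

Networks with small parameter norm are favored explicitly by weight decay, and implicitly by gradient methods on classification losses. The implicit bias theorems of Lyu and Li (2020) and Ji and Telgarsky (2020) guarantee only a KKT point of the norm minimization problem. This raises two questions.

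1. Which functions are computed by the classifiers of minimal norm?
2. When is every KKT point a global minimizer?

Drabik et al. (2026, Theorem 1) answered both for univariate two-layer ReLU networks. Their proof lists the ways in which a network can deviate from the claimed form and constructs a descent direction for each. It takes seventeen lemmas, together with earlier formulas for representation costs and a nonsmooth theorem on the necessity of the KKT conditions. We know of no other proof.

We prove the same theorem by studying the multipliers instead of perturbing the network. Our contributions are as follows.

- **All minimizers from one certificate.** A single chain of inequalities bounds the norm from below. Its equality cases are the geometric conditions of the theorem, so existence, characterization and uniqueness follow together.
- **KKT multipliers are certificates.** The kinks of the network function and those of its dual function constrain each other, and this forces dual feasibility. The argument does not use the description of the minimizers.
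- **Global optimality for every dataset.** As a result, the conclusion about KKT points holds without the assumption made by Drabik et al.

The complete proof is in Appendices A and C. The further results of Drabik et al. on the regularized logistic loss are not treated here.

## 2 Setting

**Networks.** Let $\sigma(z)=\max\{0,z\}$. A network of width $m$, with neurons $\theta=(a_j,w_j,b_j)_{j=1}^m$ and skip connection $(a_0,b_0)$, computes
$$f_{\theta,a_0,b_0}(x)=a_0x+b_0+\sum_{j=1}^m a_j\,\sigma(w_jx+b_j).$$
Its cost is
$$N(\theta)=\frac12\sum_{j=1}^m\bigl(a_j^2+w_j^2+\beta b_j^2\bigr),$$
where $\beta=1$ if the biases are penalized and $\beta=0$ otherwise.

**Functions.** A *CPA* is a continuous piecewise affine function $g\colon\mathbb R\to\mathbb R$ with finitely many pieces. Write $\Delta g(p)=g'(p^+)-g'(p^-)$. A point $p$ with $\Delta g(p)\ne0$ is a *kink*, and its *sign* is that of $\Delta g(p)$. Positive kinks are *convex* and negative kinks are *concave*. A line is *tangent* to $g$ at $p$ if it passes through $(p,g(p))$ and its slope lies weakly between $g'(p^-)$ and $g'(p^+)$.

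**Datasets.** The inputs are $x_1<\dots<x_n$, with labels $y_i\in\{\pm1\}$. A function $g$ *interpolates* if $y_i\,g(x_i)\ge1$ for all $i$.

Suppose the label switches $r$ times, and that the $k$-th switch occurs between the consecutive inputs $u_k<v_k$. We call $[u_k,v_k]$ the $k$-th *gap*. The *segments* are
$$I_0=(-\infty,u_1],\qquad I_k=[v_k,u_{k+1}]\quad(1\le k\le r-1),\qquad I_r=[v_r,\infty).$$
The segments $I_1,\dots,I_{r-1}$ are *intermediate*, and they may be single points. Let $e_k$ be the common label of the inputs in $I_k$, so that $e_k=-e_{k-1}$.

The hypothesis of Drabik et al. reads as follows in this notation.

**Assumption 1.** We have $r\ge3$ and $u_2<0<v_{r-1}$.

## 3 Main results

Table 1 names four problems. A *minimizer in function space* is a function computed by a globally minimizing network. KKT points are meant in the sense of Clarke subdifferentials (Appendix A).

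| | $\beta=0$ | $\beta=1$ |
|---|---|---|
| no skip connection ($a_0=b_0=0$) | $(\mathrm P)$ | $(\mathrm{P^b})$ |
| free skip connection | $(\mathrm P_1)$ | $(\mathrm{P^b_1})$ |

*Table 1. Each problem minimizes $N(\theta)$ over the interpolating networks of all widths.*

The next statement, including the names of the three properties, is Theorem 1 of Drabik et al. (2026). The only difference is that they impose Assumption 1 in part (iii) as well.

**Theorem 1.**

**(i)** *Under Assumption 1, for each of $(\mathrm P)$ and $(\mathrm P_1)$, a CPA $g$ is a minimizer in function space if and only if it is both:*

- **(switch hugging)** *$g(u_k)=e_{k-1}$ and $g(v_k)=e_k$ for $1\le k\le r$;*
- **(convexity correct)** *each kink of $g$ lies in some intermediate segment $I_k$ and has sign $-e_k$.*

**(ii)** *Under Assumption 1, one function $g^\star$ is the unique minimizer in function space of both $(\mathrm{P^b})$ and $(\mathrm{P^b_1})$. It is switch hugging, convexity correct, and:*

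- **(single turning)** *it has exactly one kink in each intermediate segment.*

*It therefore has $r-1$ kinks, and no interpolating CPA has fewer.*

**(iii)** *For every dataset and every width, each KKT point of $(\mathrm P_1)$ or $(\mathrm{P^b_1})$ is a global minimizer of that problem over all widths.*

*Proof sketch.* A unit change of slope at $t$ costs $\rho(t)=\sqrt{1+\beta t^2}$. Take a compactly supported CPA $\eta$ whose only slope changes are $\mu_iy_i$ at the inputs $x_i$, with $\mu_i\ge0$. If $|\eta|\le\rho$, then integration by parts shows that every interpolating network costs at least $\sum_i\mu_i$ (Lemma 1).

For (i) and (ii), let $\eta$ follow a tangent of $-e_k\rho$ on each intermediate segment $I_k$, vanish on the two outer segments, and be affine across the gaps (Lemma 2). Equality in the bound forces the stated geometry. Every function with that geometry attains the bound, even without a skip connection (Lemma 3).

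For (iii), build $\eta$ from the multipliers of a KKT point with network function $f$. The cost of that point is $\sum_i\mu_i$. Moreover, $f=\pm1$ at the kinks of $\eta$, and $\eta$ shares a tangent with $\pm\rho$ at the kinks of $f$ (Lemma 4). If $\eta(t)>\rho(t)$, the tangents force $f=1$ around $t$. Then $\eta$ is convex between the nearest concave kinks of $f$, where it is negative, which is a contradiction (Lemma 5). So $|\eta|\le\rho$, and the KKT point meets its own lower bound. ∎

## 4 Discussion

The functional $V$ used below is the representation cost found by Savarese et al. (2019) for $\beta=0$ (see also Ongie et al., 2020) and by Boursier and Flammarion (2023) for $\beta=1$. We need only an elementary part of those results. We reprove it using the balancing of layers that appears in Neyshabur et al. (2015). For penalized biases with a skip connection, Boursier and Flammarion also proved that minimal-norm classifiers are sparsest, and conjectured uniqueness.

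Dual certificates are a standard tool in total variation minimization (e.g., Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015). The closest use is by Debarre et al. (2022). They describe all solutions of univariate regression with $\beta=0$ through an explicit, compactly supported, piecewise linear certificate. Our Lemma 1 is the same weak duality, with a weight and with sign constraints on the multipliers. What we add is the tangent construction of Lemma 2, which handles both weights for classification. Duality has also been applied to optimal ReLU networks by Ergen and Pilanci (2021), Kim et al. (2025), and Del Grande et al. (2026).

Wang and Pilanci (2022) identified dual feasibility of the multipliers as the criterion for a KKT point of the two-layer margin problem to solve its convex reformulation. They verified it for orthogonally separable and for spike-free data, under conditions on the active neurons. We use the same criterion for part (iii). The new step is Lemma 5, which shows that it always holds in one dimension with a skip connection. Safran et al. (2022) also worked directly with the univariate KKT equations. They bounded the number of linear regions without a skip connection, a case in which KKT points can be suboptimal.

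Two ingredients come from Drabik et al. (2026), and both are proved in full here. One is the candidate $g^\star$ (their Lemma 17). The other is the idea of removing the skip connection by averaging representations whose neurons point away from a base point (their Lemma 1). They use two extrema as base points, whereas we use the midpoints of three gaps.

## 5 Conclusion

Both questions of the introduction reduce to the inequality $|\eta|\le\rho$. For the first we construct a function that satisfies it, and for the second we show that the KKT conditions supply one. The second argument relies on the ordering of the real line, and we do not know a multivariate analogue.

**AI use statement.** This paper and its proofs were produced by an AI system. No step relies on numerical computation.

# Appendix

## A Background on KKT points

The Clarke subdifferential $\partial F$ of a locally Lipschitz function at a point is the convex hull of all limits of gradients along sequences tending to that point. Thus $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $z<0$, $z=0$ or $z>0$ respectively.

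An interpolating network with function $f=f_{\theta,a_0,b_0}$ is a *KKT point* of $(\mathrm P_1)$ or $(\mathrm{P^b_1})$ if there are multipliers $\mu_i\ge0$ such that
$$\nabla N\in\sum_i\mu_iy_i\,\partial\bigl(f(x_i)\bigr)\qquad\text{and}\qquad \mu_i\bigl(y_if(x_i)-1\bigr)=0\ \text{ for all } i.$$
Derivatives are taken in $(\theta,a_0,b_0)$. The second condition is *complementary slackness*.

Every element of $\partial(f(x_i))$ has the form
$$\Bigl(\bigl(\sigma(w_jx_i+b_j),\ a_js_{ij}x_i,\ a_js_{ij}\bigr)_{j=1}^m,\ x_i,\ 1\Bigr),\qquad s_{ij}\in\partial\sigma(w_jx_i+b_j).$$
Indeed, the gradient has this form wherever it exists (if $w_jx_i+b_j=0$ there, then $a_j=0$), and the form is preserved by limits and convex combinations. A KKT point therefore satisfies
$$\sum_i\mu_iy_ix_i=\sum_i\mu_iy_i=0 \tag{1}$$
and, for each neuron $j$,
$$a_j=\sum_i\mu_iy_i\,\sigma(w_jx_i+b_j),\qquad w_j=a_j\sum_i\mu_iy_is_{ij}x_i,\qquad \beta b_j=a_j\sum_i\mu_iy_is_{ij}. \tag{2}$$

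## B Where the dataset assumption is used

The bound $r\ge3$ is needed in Lemma 3, to remove the skip connection. The sign condition $u_2<0<v_{r-1}$ is needed only for the two outer gaps in Lemma 2, and only when $\beta=1$. Appendix D shows that it cannot simply be dropped from part (ii). Part (iii) rests on Lemmas 1, 4 and 5, which hold for every dataset.

## C Proofs for minimizers and KKT points

Fix $\beta\in\{0,1\}$, and define
$$\rho(t)=\sqrt{1+\beta t^2},\qquad T_p(t)=\frac{1+\beta pt}{\rho(p)},\qquad V(g)=\sum_p|\Delta g(p)|\,\rho(p).$$
The line $T_p$ is the tangent of $\rho$ at $p$. If $\beta=0$, then $T_p=\rho=1$. If $\beta=1$, the Cauchy–Schwarz inequality gives $|T_p(t)|<\rho(t)$ for all $t\ne p$. In both cases,
$$-\rho<T_p\le\rho. \tag{3}$$

A *dual function* is a compactly supported CPA $\eta$ that has kinks only at inputs and whose *multipliers* $\mu_i=y_i\,\Delta\eta(x_i)$ are all nonnegative. It is a *certificate* if also $|\eta|\le\rho$.

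We begin with weak duality.

**Lemma 1.** *Let $\eta$ be a certificate, and suppose $g=f_{\theta,a_0,b_0}$ interpolates. Then*
$$\sum_i\mu_i\ \le\ \sum_i\mu_iy_i\,g(x_i)\ =\ \sum_p\Delta g(p)\,\eta(p)\ \le\ V(g)\ \le\ N(\theta). \tag{4}$$

*Proof.* The first inequality holds because $g$ interpolates, and the second because $|\eta|\le\rho$. Integration by parts shows that both sides of the equality are $-\int g'\eta'$.

For the last inequality, note that $\Delta g(p)$ is the sum of $a_j|w_j|$ over the neurons with $w_j\neq0$ and $b_j=-w_jp$. Each such neuron satisfies
$$|a_jw_j|\,\rho(p)=|a_j|\sqrt{w_j^2+\beta b_j^2}\le\tfrac12\bigl(a_j^2+w_j^2+\beta b_j^2\bigr).\qquad∎$$

Next we construct the certificate for parts (i) and (ii).

**Lemma 2.** *Under Assumption 1, choose any $p_k\in I_k$ for $1\le k\le r-1$. Let $C_k=I_k$ if $\beta=0$, and $C_k=\{p_k\}$ if $\beta=1$. There is a certificate $\eta$ such that:*

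- *$\mu_i>0$ exactly when $x_i$ is an endpoint of a gap;*
- *$\eta=-e_k\rho$ on each $C_k$, and $|\eta|<\rho$ everywhere else.*

*Proof.* Let $L_0=L_r=0$, and let $L_k=-e_kT_{p_k}$ for $1\le k\le r-1$. Define $\eta$ to equal $L_k$ on each segment $I_k$ and to be affine on each gap. On the segments, the second claim follows from the properties of $T_p$.

We show that the affine function $D_k=e_{k-1}(L_k-L_{k-1})$ is positive on the gap $[u_k,v_k]$.

- For $1<k<r$, we have $D_k=T_{p_{k-1}}+T_{p_k}$. By (3), this is positive at $p_{k-1}$ and at $p_k$, and the gap lies between these points.
- For the outer gaps, $D_1=T_{p_1}$ and $D_r=T_{p_{r-1}}$. Assumption 1 gives $p_1t>0$ on the first gap and $p_{r-1}t>0$ on the last, so these are positive too.

Across the $k$-th gap, $\eta$ runs from the line $L_{k-1}$ to the line $L_k$, and these lines do not meet there. So inside the gap $\eta$ lies strictly between them, which gives $|\eta|<\rho$. The slope changes on leaving $L_{k-1}$ at $u_k$ and on joining $L_k$ at $v_k$ are, respectively,
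$$e_{k-1}\,\frac{D_k(v_k)}{v_k-u_k}\qquad\text{and}\qquad e_k\,\frac{D_k(u_k)}{v_k-u_k}.$$
Their signs are the labels of $u_k$ and $v_k$. If $v_k=u_{k+1}$, two changes of the same sign add up at that point. There are no other kinks, which proves the first claim. ∎

The following lemma supplies networks that meet the bound.

**Lemma 3.** *Suppose $r\ge3$, and let $g$ be a switch hugging and convexity correct CPA. Then $g$ interpolates, and $g=f_{\theta,0,0}$ for some $\theta$ with $N(\theta)=V(g)$.*

*Proof.* Let $z_k$ be the midpoint of the $k$-th gap. The line through $(u_k,e_{k-1})$ and $(v_k,e_k)$ is
$$h_k(x)=\frac{2e_k}{v_k-u_k}\,(x-z_k). \tag{5}$$
By hypothesis, $g=h_k$ on the $k$-th gap. Also $g=h_1$ on $I_0$ and $g=h_r$ on $I_r$, so $e_kg\ge1$ on $I_k$ for $k\in\{0,r\}$. On an intermediate segment $I_k$, the function $e_kg$ is concave and equals $1$ at both ends. Hence $g$ interpolates.

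The function $x-z_2$ is a convex combination of $x-z_1$ and $x-z_3$, and $e_1=-e_2=e_3$. So there are $\lambda_1,\lambda_2,\lambda_3>0$ with sum $1$ such that $\sum_k\lambda_kh_k=0$. Thus $g=\sum_{k=1}^3\lambda_k(g-h_k)$. Moreover,
$$g(x)-h_k(x)=\sum_{p<z_k}\Delta g(p)\,\sigma(p-x)+\sum_{p>z_k}\Delta g(p)\,\sigma(x-p),$$
because both sides vanish near $z_k$ and have the same slope changes.

A nonzero term $c\,\sigma(\pm(x-p))$ is computed at cost $|c|\rho(p)$ by the neuron with $w=\pm\sqrt{|c|/\rho(p)}$, $b=-wp$ and $a=c/|w|$. The total cost is therefore $\sum_k\lambda_kV(g)=V(g)$. ∎

We turn to KKT points, and first translate equations (1) and (2) into geometry.

**Lemma 4.** *Consider a KKT point of $(\mathrm P_1)$ or $(\mathrm{P^b_1})$ with network function $f$ and multipliers $\mu_i$. Then $N(\theta)=\sum_i\mu_i$, and the $\mu_i$ are the multipliers of a dual function $\eta$ such that:*

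**(a)** *at each kink of $\eta$, with sign $\epsilon$, the value of $f$ is $\epsilon$;*

**(b)** *at each kink $p$ of $f$, with sign $\epsilon$, the line $\epsilon T_p$ is tangent to $\eta$.*

*Proof.* Since $s_{ij}(w_jx_i+b_j)=\sigma(w_jx_i+b_j)$, equations (2) give $w_j^2+\beta b_j^2=a_j^2$. The first equation of (2), together with (1) and complementary slackness, then gives
$$N(\theta)=\sum_{j=1}^ma_j^2=\sum_i\mu_iy_if(x_i)=\sum_i\mu_i.$$

By (1) and the identity $\sigma(z)-\sigma(-z)=z$, the function
$$\eta(t)=\sum_i\mu_iy_i\,\sigma\bigl(\omega(x_i-t)\bigr) \tag{6}$$
is the same for $\omega=1$ and $\omega=-1$. It therefore vanishes both for $t\ge x_n$ and for $t\le x_1$. Also $\Delta\eta(x_i)=\mu_iy_i$. So $\eta$ is a dual function, and (a) is complementary slackness.

For (b), choose a neuron with $w_j\ne0$, $b_j=-w_jp$ and $\operatorname{sgn}a_j=\epsilon$. From $a_j^2=w_j^2+\beta b_j^2$ we get $a_j=\epsilon|w_j|\rho(p)$. Take $\omega=\operatorname{sgn}w_j$ in (6). The first equation of (2) reads $a_j=|w_j|\,\eta(p)$, so $\eta(p)=\epsilon\rho(p)=\epsilon T_p(p)$.

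At most one term of (6) is nonsmooth at $p$. Hence the number $-\omega\sum_i\mu_iy_is_{ij}$ lies between the one-sided slopes of $\eta$ at $p$. By the third equation of (2), this number is $-\omega\beta b_j/a_j=\epsilon\beta p/\rho(p)$, which is the slope of $\epsilon T_p$. ∎

These two properties alone make $\eta$ a certificate.

**Lemma 5.** *Let $f$ and $\eta$ be CPAs that satisfy (a) and (b), with $\eta$ compactly supported. Then $|\eta|\le\rho$.*

*Proof.* The hypotheses are unchanged if we negate both $f$ and $\eta$, so it suffices to rule out $\eta(t)>\rho(t)$. By (b), such a point $t$ is not a kink of $f$. Let $p<t<q$ be the ends, possibly infinite, of the piece of $f$ that contains $t$.

We claim that $\eta$ has a convex kink in $(t,q]$. Suppose not.

- If $q$ is finite, then $\eta$ is concave on $[t,q+\delta]$ for some $\delta>0$, so it lies below every tangent at $q$. By (b) and (3), $\eta(t)\le|T_q(t)|\le\rho(t)$.
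- If $q=\infty$, then $\eta$ is concave on $[t,\infty)$ and eventually zero, so $\eta(t)\le0$.

Both cases contradict the choice of $t$. In the same way, $\eta$ has a convex kink in $[p,t)$. By (a), $f$ equals $1$ at two points of this piece, and hence on all of it.

Now let $J$ be the largest open interval around $t$ that contains no concave kink of $f$. Since $f$ is convex on $J$ and equals $1$ near $t$, we have $f\ge1$ on $J$. By (a), $\eta$ has no concave kink in $J$, so $\eta$ is convex on $J$. At a finite end of $J$, (b) gives $\eta=-\rho<0$. Toward an infinite end, $\eta$ is eventually zero. Convexity yields $\eta(t)\le0$, a contradiction. ∎

**Proof of Theorem 1.**

*Parts (i) and (ii).* Recall the lines $h_k$ from (5). For $1\le k\le r-1$, the function $e_kh_k$ is increasing and equals $1$ at $v_k$, while $e_kh_{k+1}$ is decreasing and equals $1$ at $u_{k+1}$. So $h_k$ and $h_{k+1}$ meet at a point $p_k\in I_k$. Put $p_0=-\infty$ and $p_r=\infty$, and let $g^\star$ equal $h_k$ between $p_{k-1}$ and $p_k$. Then $g^\star$ is switch hugging, and its kinks are exactly $p_1,\dots,p_{r-1}$, where $p_k$ has sign $-e_k$.

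Apply Lemma 2 to these points, and let $S=\sum_i\mu_i$. Call a CPA *admissible* if it is switch hugging and each of its kinks lies in some $C_k$ and has sign $-e_k$. By Lemma 2, these two conditions are exactly the equality cases of the first two inequalities in (4). This has two consequences.

- Every interpolating network costs at least $S$. If it costs exactly $S$, its function is admissible.
- By Lemma 3, every admissible $g$ is computed by an interpolating network without a skip connection, at cost $V(g)=S$.

Since $g^\star$ is admissible, the minimum is $S$ both with and without the skip connection. In both cases, the minimizers in function space are exactly the admissible CPAs.

For $\beta=0$, admissible means switch hugging and convexity correct, which proves (i).

For $\beta=1$, an admissible CPA is affine between $p_{k-1}$ and $p_k$ and agrees with $h_k$ at $u_k$ and $v_k$. It therefore equals $g^\star$, which has the three stated properties. Finally, any interpolating CPA has a slope of sign $e_k$ somewhere in the $k$-th gap. These $r$ signs alternate, so it has at least $r-1$ kinks. This proves (ii).

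*Part (iii).* By Lemmas 4 and 5, the multipliers of a KKT point are those of a certificate, and the point costs $\sum_i\mu_i$. By Lemma 1, no interpolating network of any width costs less. ∎

## D A counterexample without the sign condition

Let $\beta=1$, and take the dataset $(-2,1),(1,-1),(2,1),(3,-1)$. It has $r=3$ but $u_2>0$.

The only switch hugging and convexity correct CPA has slopes $-\frac23,2,-2$ and kinks at $1$ and $2$. Every network computing it costs at least $V=\frac{8\sqrt2}{3}+4\sqrt5$.

The CPA through the same four points with slopes $-\frac65,2,-2$ and kinks at $\frac12$ and $2$ has the smaller value $V=\frac{8}{\sqrt5}+4\sqrt5$. A skip connection and two neurons, scaled as in Lemma 3, compute it at exactly that cost. So the conclusion of Theorem 1(ii) fails for this dataset, although part (iii) still applies.
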